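# Share-of-choices heuristics on random problems: Average performance and a reversal of ranking

Claude

*Autonomous unpublished manuscript*

**Abstract:** The shortest-path and dynamic-programming heuristics of Kohli and Krishnamurti are compared on random share-of-choices problems. There are $I$ consumers and $K$ attributes with a fixed number of levels. Part worths are independent and uniform on a common scale, and status-quo items are random. Performance is measured by the expected number of consumers gained over a randomly chosen product. For large $I$ and $K$, the gains of the shortest-path heuristic and of the optimum are both of order $\min\{(IK)^{1/2},I\}$. The dynamic-programming heuristic gains only $O(I^{1/2}K^{1/4}+K^{3/4})$ for $K\le I^{4/3-\epsilon}$. For dichotomous attributes and large $K$ this order is exact, and the second term disappears if ties are broken at random. The ranking observed in simulations is therefore reversed for large $K$ in this range. If also $K/I\to\infty$, the performance ratios of the two heuristics tend to $1$ and $\frac12$, respectively.

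**Keywords:** Heuristics, probabilistic analysis, dynamic programming, tie breaking, marketing, conjoint analysis

## 1. Introduction

In the share-of-choices problem, a firm picks one level of each attribute so that as many consumers as possible prefer the resulting product to their status-quo items. Kohli and Krishnamurti (1989) prove the problem NP-hard and study two heuristics. The shortest-path heuristic maximizes total utility. The dynamic-programming heuristic (see also Kohli and Krishnamurti, 1987) adds one attribute at a time and retains the partial profiles that currently win the most consumers. Neither has a positive worst-case ratio. On random problems with up to eight attributes, they attain on average 94.4% and 97.7% of the optimum, respectively.

The second heuristic was extended to product lines by Kohli and Sukumar (1990). Later comparisons of product-design heuristics include Nair, Thakur and Wen (1995), Balakrishnan and Jacob (1996), Belloni et al. (2008), and Baier and Voekler (2024). These comparisons are computational, and we know of no analysis of the dynamic-programming heuristic on random data.

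On such data, a product chosen at random already wins about half of the consumers. A heuristic should therefore be judged by what it gains over that product. This raises two questions:

(i) How much of the attainable gain does each heuristic capture?

(ii) Does dynamic programming keep its lead as the number of attributes grows?

We show that the shortest-path heuristic captures a constant fraction of the gain. The dynamic-programming heuristic captures a vanishing fraction when $K\to\infty$ with $K\le I^{4/3-\epsilon}$. Informally, only about $I/\sqrt k$ consumers are close enough to indifference at stage $k$ to affect a comparison of counts. A choice based on them wins about $(I/\sqrt k)^{1/2}$ consumers, and the remaining attributes erode this advantage by a factor $(K-k)^{1/2}$. Summing over the stages gives $I^{1/2}K^{1/4}$. The other consumers matter only when counts are tied.

The closest mathematical work concerns random systems of linear inequalities in binary variables. Kim and Roche (1998) satisfy a linear number of inequalities by fixing the variables in successive blocks, and Jo and Lee (2026) find the exact online threshold for Gaussian data. These results concern specially designed rules and do not cover selection by current counts. Our analysis of the shortest-path heuristic adapts the standard pivotal-voter calculation for majority rules (e.g., Bansal and Spencer, 2020). We also use Lindeberg's replacement method and the merging of survivors familiar from Viterbi decoding (Forney, 1973). The main contribution is the pair of bounds for dynamic programming.

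Section 2 specifies the random problems. Section 3 treats the shortest-path heuristic. Section 4 proves the upper bound for dynamic programming, and Section 5 proves a matching lower bound for dichotomous attributes. Standard probability estimates, labelled (A1)–(A5), are collected in the Appendix.

## 2. Random problems and heuristics

Let each attribute have $J\ge2$ levels, with $J$ fixed and all profiles feasible. Consumer $i$ has part worth $w_{ijk}$ for level $j$ of attribute $k$, and status-quo level $j^*_{ik}$. The part worths are uniform on $[0,1]$, the status-quo levels are uniform on $\{1,\dots,J\}$, and all are independent. Write $X_{ik}$ for the data of consumer $i$ on attribute $k$. The relative part worths are
$$c_{ijk}=w_{ijk}-w_{ij^*_{ik}k}\in[-1,1].$$

This is the simulation model of Kohli and Krishnamurti (1989), except that we do not rescale each consumer's part worths separately. Such rescaling changes no preference, but it changes sums taken across consumers.

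A *path* $p$ of length $k$ assigns levels to the first $k$ attributes. Let $c_i(p)$ be the sum of consumer $i$'s relative part worths along $p$. The *count* $N(p)$ is the number of consumers with $c_i(p)>0$.

Each $c_{ijk}$ is distributed as a symmetric variable $\xi$ with variance $\sigma^2=(J-1)/(6J)$. Let $T_t$ be a sum of $t$ independent copies of $\xi$, and let $V_t(s)=P(s+T_t>0)$. A fixed profile has expected count $IV_K(0)=I(1-J^{-K})/2$. Let $n(\mathrm{OPT})$, $n(\mathrm{SP})$ and $n(\mathrm{DP})$ be the counts of the optimal and heuristic solutions. Define the *gain* and the *performance ratio* by
$$g(\cdot)=E\,n(\cdot)-IV_K(0),\qquad r(\cdot)=n(\cdot)/n(\mathrm{OPT}),$$
with $0/0=1$.

*The shortest-path heuristic* selects, for each attribute $k$, the level maximizing $\sum_i c_{ijk}$.

*The dynamic-programming heuristic* holds at stage $k$ one *survivor* $p_j(k)$ ending in each level $j$. At stage 1 these are the levels themselves. For $k\ge2$, the *candidates* for level $j$ are the paths $(p_a(k-1),j)$, $a=1,\dots,J$. One with the largest count survives, and the corresponding $p_a(k-1)$ is its *parent*. The solution is the first survivor of stage $K$ with the largest count.

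The *original tie-breaking rule* prefers the candidate with more non-negative elements $c_i(p)$, then the one with the larger sum of positive elements, and then chooses at random. Put $\theta=0$ if ties are broken purely at random. Put $\theta=1$ for any other rule that, at stage $k$, uses only the first $k$ attributes and independent random numbers.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function. Unsubscripted $c$ and $C$ are positive constants whose values may change from line to line.

## 3. Performance of the shortest-path heuristic

Let $z_J$ be the expected maximum of $J$ independent standard normal variables, and let $\kappa=z_J\sqrt{J/(2J-2)}$.

**Theorem 1.** *We have $g(\mathrm{OPT})\le\min\{(\frac12IK\ln J)^{1/2},I\}$. As $I,K\to\infty$ at any relative rate,*
$$g(\mathrm{SP})\sim I\left[\Phi\left(\kappa\sqrt{K/I}\right)-\tfrac12\right].$$
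*Hence both gains are of order $\min\{(IK)^{1/2},I\}$.*

**Proof.** Each of the $J^K$ counts is binomial, and so is sub-Gaussian with variance proxy $I/4$. The usual bound on an expected maximum gives the first claim.

Let $\eta_k$ be consumer 1's relative part worth for the selected level of attribute $k$. Let $\xi_k$ be that for the level which would be selected without consumer 1. The pairs $(\xi_k,\eta_k)$ are independent across $k$, each $\xi_k$ has the law of $\xi$, and $\eta_k\ge\xi_k$.

The two selections differ only if two of the totals $\sum_{i>1}w_{ijk}$ are within 1 of each other. Thus $P(\eta_k\ne\xi_k)\le CI^{-1/2}$. By symmetry among consumers, $\bar\eta=E\eta_k$ satisfies
$$I\bar\eta=E\max_j\sum_i(w_{ijk}-\tfrac12)\sim z_J\sqrt{I/12},$$
so $\bar\eta/\sigma\sim\kappa I^{-1/2}$.

By passing to subsequences, we may assume that $K/I$ is bounded or tends to infinity. In the latter case Chebyshev's inequality gives $P(\sum_k\eta_k\le0)=O(I/K)$, which proves the claim.

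In the former case, replace the $\xi_k$ by the $\eta_k$ one at a time. Let $U_k=\sum_{l<k}\eta_l+\sum_{l>k}\xi_l$. By (A1), the $k$-th replacement raises the probability of a positive sum by
$$P(-\eta_k<U_k\le-\xi_k)=\frac{\bar\eta}{\sigma\sqrt K}\,\phi\!\left(\frac{(k-1)\bar\eta}{\sigma\sqrt K}\right)+o(K^{-1/2})P(\eta_k\ne\xi_k),$$
uniformly in $k$. The sum over $k$ is $\Phi(\bar\eta\sqrt K/\sigma)-\frac12+o(\sqrt{K/I})$. ∎

## 4. Performance of the dynamic-programming heuristic

Fix $\epsilon>0$ and assume from now on that
$$K\le I^{2-\epsilon}\ \text{ if }\theta=0,\qquad K\le I^{4/3-\epsilon}\ \text{ if }\theta=1.\tag{1}$$
Put
$$G=I^{1/2}K^{1/4}+\theta K^{3/4}.$$
Constants may depend on $J$ and $\epsilon$. The notation $\tilde O$ hides powers of $\log I$. An event has *overwhelming probability* if it fails with probability $O(I^{-d})$ for every fixed $d$.

**Theorem 2.** *Under (1), $|g(\mathrm{DP})|\le CG$. Moreover, $|n(\mathrm{DP})-IV_K(0)|=\tilde O(G)$ with overwhelming probability.*

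We may assume that $I$ is large. The proof needs three lemmas.

### Decomposition by stages

Let $S_{ia}(k)=c_i(p_a(k))$, with $S_{ia}(0)=0$. Let the *history* $\mathcal F_k$ consist of the data on the first $k$ attributes and all random numbers used to break ties. Put
$$\rho_k=I/\sqrt k,\qquad R_k=\rho_k^{1/2}+\theta k^{1/4}.$$

Stage $k$ *merges* if all its survivors have the same parent. It is *tied* if $\theta=1$ and two candidates for the same level have equal counts. Stage 1 merges and is not tied.

Consider a survivor $p$ of stage $n$. Let $e_k=(a,j)$ be its levels at attributes $k-1$ and $k$, with $a=1$ if $k=1$. For a bounded function $f$, put $f_t(s)=Ef(s+T_t)$. Every initial segment of $p$ is a survivor, so
$$\sum_i f(c_i(p))-If_n(0)=\sum_{k=1}^nY_k(e_k),\tag{2}$$
where
$$Y_k(a,j)=\sum_i\big[f_{n-k}(S_{ia}(k-1)+c_{ijk})-f_{n-k+1}(S_{ia}(k-1))\big].$$
For fixed $(a,j)$, the summands are independent with mean zero given $\mathcal F_{k-1}$. The difficulty is that $e_k$ depends on present and future data.

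For $d\ge0$, call consumer $i$ *near at depth $d$* if $|S_{ia}(k-1)|\le d+1$ for some $a$, and *far* otherwise. Split $Y_k=Y_k^{\rm near}+Y_k^{\rm far}$ accordingly. Let $\mathcal G_{k,d}$ be generated by $\mathcal F_{k-1}$ and the near consumers' data on attributes $k,\dots,k+d$. We use two observations repeatedly.

(a) A far consumer's utility cannot change sign during these stages. Hence $\mathcal G_{k,d}$ determines the run through stage $k+d$, up to and including the discovery of the first tied stage. Given $\mathcal G_{k,d}$, the far consumers' $X_{ik}$ retain their original joint law.

(b) If a stage $l>k$ merges, all survivors from stage $l$ onward have the same $e_k$.

### Regular stages

Let $\nu=1/(4J^2)$. Stage $k\ge1$ is *regular* if, for each $a$:

(R1) every interval of length 1 contains $S_{ia}(k)$ for at most $A\rho_k$ consumers;

(R2) at least $\alpha\rho_k$ consumers satisfy $|S_{ia}(k)|\le\frac14$ and $|S_{ia}(k)-S_{ia'}(k)|>\nu$ for all $a'\ne a$.

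The constants $A\ge1$ and $\alpha>0$ depend only on $J$ and are chosen in the proof of Lemma 2. Let $\tau$ be the first irregular stage, or $\infty$ if there is none.

**Lemma 1.** *Condition on $\mathcal F_{k-1}$, with stage $k-1$ regular. Let $N_{aj}$ be the count of $(p_a(k-1),j)$, and let $\mu_a$ be its mean, which does not depend on $j$.*

*(i) The covariance matrix of $(N_{aj})$ has all eigenvalues in $[c\rho_k,C\rho_k]$. On convex sets, the law of $(N_{aj})$ is within $C\rho_k^{-1/2}$ of the corresponding normal law.*

*(ii) Two candidates have equal counts with probability at most $C\rho_k^{-1/2}$.*

*(iii) Fix $x\ge0$. If $\mu_a\ge\max_{a'}\mu_{a'}-x\rho_k^{1/2}$, then $a$ is the strictly best parent for every level with probability at least a constant $q(x)>0$. In particular, stage $k$ merges with probability at least $q=q(0)$.*

**Proof.** By (R1), only $C\rho_k$ consumers make non-constant contributions to the counts. This gives the upper bound on the eigenvalues.

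For the lower bound, let $v$ be a unit vector and choose $(a,j)$ with $|v_{aj}|\ge1/J$. Take a consumer counted in (R2) for $a$. With probability at least $\frac18$, that consumer's status-quo level of attribute $k$ differs from $j$ and has part worth in $[\frac38,\frac58]$. On this event, conditional on everything but $w_{ijk}$, the variable $c_{ijk}$ is uniform on a unit interval containing $[-\frac38,\frac38]$.

Consider the two intervals of length $\nu$ adjoining $-S_{ia}(k-1)$. On each, the consumer's contribution to the vector of counts is constant, and the two values differ only in coordinate $(a,j)$. The consumer therefore adds at least $\nu^2/(8J^2)$ to the variance in direction $v$. Summing proves the lower bound, and (A4) completes (i).

For (ii), apply (i) to hyperplanes. For (iii), center the counts and divide by $\rho_k^{1/2}$. It suffices that coordinate $(a,j)$ exceed coordinate $(a',j)$ by more than $x$ for all $j$ and all $a'\ne a$. This is a fixed non-empty open convex set, and its normal probability is bounded below by (i). ∎

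**Lemma 2.** *Fix a smooth, compactly supported $f$. With overwhelming probability, all stages are regular, and for all $n\le K$, all $a$ and all integers $m$,*
$$\sum_if(S_{ia}(n)-m)-I\,Ef(T_n-m)=\tilde O(R_n)=o(\rho_n).\tag{3}$$

**Proof.** The last equality follows from (1). We first prove (3) for $n\le\min\{\tau,K\}$. Only polynomially many triples $(n,a,m)$ give a non-zero left side, so we may fix one. All bounds below hold with overwhelming probability.

Apply (2) to $f(\cdot-m)$. Write $t=n-k+1$, and use depth $h=\lceil\log^2I\rceil$. By (R1), there are $\tilde O(\rho_k)$ near consumers. By (A2), the summands of $Y_k(e)$ have $\mathcal F_{k-1}$-measurable bounds that are at most $C/t$. By (A2) and (R1), the squares of these bounds sum to at most $C\rho_kt^{-3/2}$. Hoeffding's inequality gives
$$\max_e|Y_k(e)|=\tilde O(\rho_k^{1/2}t^{-3/4}),\qquad\max_e|Y_k^{\rm near}(e)|=\tilde O(\rho_k^{1/2}/t).\tag{4}$$

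For $k\le n-h$, let $E_k$ be the event that some stage $l\in(k,k+h]$ merges and none of the stages $k,\dots,l$ is tied. By (a) and (b), $\mathcal G_{k,h}$ determines $E_k$, and determines $e_k$ on that event. We divide (2) into four parts.

*The last $h$ terms.* Since $kt\ge n$, we have $\rho_k^{1/2}t^{-3/4}\le\rho_n^{1/2}$. These terms total $\tilde O(\rho_n^{1/2})$.

*Near terms on $E_k$.* These total $\tilde O(\sum_k\rho_k^{1/2}/t)=\tilde O(\rho_n^{1/2})$.

*Far terms on $E_k$.* The variable $1_{\{\tau\ge k\}}1_{E_k}Y_k^{\rm far}(e_k)$ is $\mathcal F_{k+h}$-measurable. Given $\mathcal G_{k,h}$, it is centered and sub-Gaussian with variance proxy $C\rho_kt^{-3/2}$. Along each residue class modulo $h+1$, these variables are therefore martingale differences. Since $\sum_k\rho_kt^{-3/2}\le C\rho_n$, their sum is $\tilde O(\rho_n^{1/2})$.

*Terms for which $E_k$ fails.* By Lemma 1(iii), every $h$ consecutive stages up to $\tau$ include one that merges. Failure of $E_k$ thus implies a tied stage in $[k,k+h]$. By (4), these terms total
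$$\tilde O\Big(\sum_{l\le n}\omega_l\chi_l\Big),\qquad\omega_l=\rho_l^{1/2}(n-l+1)^{-3/4},$$
where $\chi_l$ indicates that $l\le\tau$ and stage $l$ is tied. By Lemma 1(ii), $E(\chi_l\mid\mathcal F_{l-1})\le\pi_l=C\rho_l^{-1/2}$. With $\omega=\max_l\omega_l$, successive conditioning gives $E\exp(\sum\omega_l\chi_l/\omega)\le\exp(2\sum\omega_l\pi_l/\omega)$. Hence
$$\sum\omega_l\chi_l\le2\sum\omega_l\pi_l+\tilde O(\omega).\tag{5}$$
This is at most $Cn^{1/4}+\tilde O(\rho_n^{1/2})$, and the left side is zero if $\theta=0$. Thus (3) holds for $n\le\min\{\tau,K\}$.

It remains to exclude $\tau=n$. Apply (3) to a smooth majorant of $1_{[0,2]}$. By (A1), this gives (R1) at stage $n$ for a constant $A$ depending only on $J$.

Next apply (3) to a smooth $f$ with $1_{\{0\}}\le f\le1_{[-1/8,1/8]}$. By (A1) and $P(\xi=0)>0$, we have $\inf_k\sqrt k\,Ef(T_k)>0$. Each survivor of stage $n-1$ therefore has at least $\alpha_0\rho_n$ elements in $[-\frac18,\frac18]$, where $\alpha_0\in(0,1]$ depends only on $J$. This also holds for $n=1$.

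Fix one of the $J^J$ possible assignments of parents at stage $n$, a level $a$, and a consumer whose element in the parent of $a$ lies in $[-\frac18,\frac18]$. We have $P(c_{ian}=0)=1/J$, and each difference $c_{ian}-c_{ia'n}$ has density at most 1. The consumer therefore meets the conditions in (R2) with probability at least $1/J-2\nu J=1/(2J)$. These events are independent across consumers. Hoeffding's inequality and a union bound over assignments give (R2) with $\alpha=\alpha_0/(4J)$.

The choices of $A$ and $\alpha$ do not depend on the constants hidden in (3), so the argument is not circular. ∎

### The value of one decision

Call the history $\mathcal F_{k-1}$ *typical* if $P(\tau\le K\mid\mathcal F_{k-1})\le I^{-20}$. By Lemma 2 and Markov's inequality, this has overwhelming probability. From now on, $e_k$ refers to the final solution.

**Lemma 3.** *Condition on a typical $\mathcal F_{k-1}$. Let $Y(e)=\sum_iy_{ie}(X_{ik})$, where each summand has mean zero and absolute value at most $\beta$. For $0\le L\le K-k$, let $\mathcal U$ be the event that no stage in $(k,k+L]$ merges. Then*
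$$|E[1_{\mathcal U}Y(e_k)]|\le C\beta(e^{-cL}R_k+I^{-5}).$$
*In particular, $|EY(e_k)|\le C\beta R_k$.*

**Proof.** Let $k+\Lambda$ be the first stage from $k$ onward that is tied, or is a merging stage later than $k$, or equals $K$. On $\{\Lambda=d\}$, split $Y$ at depth $d$. Lemma 1 gives
$$P(\mathcal U,\Lambda=d)\le C(1-q)^{\max\{L,d\}}+I^{-20}.$$
By (R1), $E\max_eY^{\rm near}(e)^2\le C\beta^2(d+1)\rho_k$. By Cauchy–Schwarz and summation over $d\le I^2$, the near parts contribute at most $C\beta(e^{-cL}\rho_k^{1/2}+I^{-5})$.

The event that $\Lambda=d$ and stage $k+d$ is not tied belongs to $\mathcal G_{k,d}$. On it, $\mathcal G_{k,d}$ also determines $\mathcal U$ and $e_k$. The far part on this event has expectation zero.

The event that $\Lambda=d$ and stage $k+d$ is tied also belongs to $\mathcal G_{k,d}$. Its probability is at most $C(1-q)^d\rho_{k+d}^{-1/2}+I^{-20}$. Given $\mathcal G_{k,d}$, we have $E\max_e|Y^{\rm far}(e)|\le C\beta\sqrt I$. This maximum is $\mathcal F_k$-measurable, and
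$$P(\mathcal U,\tau>K\mid\mathcal F_{k+d})\le(1-q)^{\max\{L-d,0\}}.$$
On $\{\tau\le K\}$ we use $|Y^{\rm far}|\le\beta I$. The far parts on tied stages therefore contribute at most
$$C\theta\beta\sum_d(1-q)^{\max\{L,d\}}(k+d)^{1/4}+C\beta I^{-5}.$$
The sum is at most $Ce^{-cL}k^{1/4}$. ∎

**Proof of Theorem 2.** Use (2) with $n=K$ and $f=1_{(0,\infty)}$. By (A3), the summands of $Y_k$ are bounded by $Ct^{-1/2}$, where $t=K-k+1$. Atypical histories contribute negligibly, so Lemma 3 gives
$$g(\mathrm{DP})=\sum_kEY_k(e_k),\qquad|EY_k(e_k)|\le Ct^{-1/2}R_k.\tag{6}$$
The first claim follows because $\sum_kt^{-1/2}R_k\le CG$.

For the second claim, use the four-part division in Lemma 2. The bounds in (4) become $\tilde O(\sqrt{I/t})$ and $\tilde O(\sqrt{\rho_k/t})$. The last $h$ terms total $\tilde O(\sqrt I)$, and the near terms total $\tilde O(I^{1/2}K^{1/4})$. The far terms have variance proxies $CI/t$ and total $\tilde O(\sqrt I)$. By (5), with $\omega_l=(I/(K-l+1))^{1/2}$, the remaining terms total $\tilde O(\theta K^{3/4}+\sqrt I)$. ∎

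**Corollary.** *Let $K\to\infty$ subject to (1). Then $g(\mathrm{DP})/g(\mathrm{SP})\to0$. If also $K/I\to\infty$, then $r(\mathrm{SP})\to1$ and $r(\mathrm{DP})\to\frac12$ in probability. The last limit also holds for the best of polynomially many runs whose attribute orders are chosen independently of the data.*

**Proof.** For $K\le I$, the ratio of gains is $O(K^{-1/4})$. For $K>I$, it is $O(G/I)$, and $G/I\le2I^{-\epsilon/4}$. If $K/I\to\infty$, Theorem 1 implies that $n(\mathrm{SP})/I$, and hence $n(\mathrm{OPT})/I$, tends to 1 in probability. The second part of Theorem 2 and a union bound over the runs complete the proof. ∎

## 5. Exact order for dichotomous attributes

**Theorem 3.** *Let $J=2$, and let ties be broken at random or by the original rule. Under (1), for all sufficiently large $K$,*
$$cG\le g(\mathrm{DP})\le CG.$$

Thus, for $I\le K\le I^{4/3-\epsilon}$, the original rule improves on random tie breaking by a factor of order $\sqrt{K/I}$.

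**Proof.** Only the lower bound remains. Fix a large integer $L$ and a small $\delta>0$. Constants below do not depend on them, and $o(1)$ refers to $K\to\infty$ with both fixed. Consider a term of (6) with $\delta K\le k\le(1-\delta)K$. Write $t=K-k$, $\rho=\rho_k$ and $S_{ia}=S_{ia}(k-1)$.

*Step 1. Good histories.* Let $\psi$ be bounded, compactly supported and Riemann integrable. Approximate it from above and below by smooth functions. Lemma 2 and (A1) then give, with probability $1-o(1)$,
$$\rho^{-1}\sum_i\psi(S_{ia}-m)=\sigma^{-1}\phi\big(m/(\sigma\sqrt k)\big)\int\psi+o(1),\tag{7}$$
uniformly in $a$ and the integer $m$. Call a typical history $\mathcal F_{k-1}$ *good* if:

- (7) holds for the finitely many functions used below;
- $|S_{i1}-S_{i2}|\le L$ for all $i$;
- when $K\ge I$, no two consumers have the same status quo on the first $k-1$ attributes.

The second condition holds if any of the preceding $L$ stages merges. The third fails with probability at most $I^22^{1-k}$. A history is therefore good with probability at least $1-Ce^{-cL}-o(1)$. By Lemma 3, the other histories contribute at most $(Ce^{-cL}+o(1))t^{-1/2}R_k$ in absolute value.

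Until Step 6 we condition on a good history. Irregular later stages have probability at most $I^{-20}$, which is negligible in every estimate below.

*Step 2. Linearization and monotonicity.* Put
$$\gamma_i=\frac1{\sigma\sqrt t}\,\phi\!\left(\frac{S_{i1}}{\sigma\sqrt t}\right),\qquad\Delta_i=c_{i1k}-c_{i2k}.$$
By (A3) and Taylor's formula, the $i$-th summand of $Y_k(a,j)$ is $\gamma_ic_{ijk}$ plus a mean-zero error bounded by $CL/t$.

Give a path the sign $s_p=1$ or $-1$ according as it has level 1 or 2 at attribute $k$. Let $u$ be the average sign of the two survivors of stage $k+L$. If a stage in $(k,k+L]$ merges, $u$ is the sign of the final solution. Otherwise $u=0$.

We have $c_{ijk}=\frac12(c_{i1k}+c_{i2k})\pm\frac12\Delta_i$, and the first term has mean zero. Apply Lemma 3 once to the linearization error and once to $\pm\sum_i\gamma_i\Delta_i$ on $\mathcal U$. This yields
$$EY_k(e_k)\ge\tfrac12E\Big[u\sum_i\gamma_i\Delta_i\Big]-(Ce^{-cL}+o(1))t^{-1/2}R_k.\tag{8}$$

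Now suppose that a common bonus is added to the count, or to the sum of positive elements, of every path with sign 1. We claim that *$u$ is non-decreasing in the bonus*.

Compare two bonuses at the first stage where their runs differ. The two available parents must have different signs, and the larger bonus produces strictly more survivors with sign 1. Either it produces two, or the smaller bonus produces none. Each of these situations is permanent, which proves the claim.

Call consumer $i$ *inner* if $|S_{i1}|\le2L+1$, and *outer* otherwise. An outer consumer's utility has the same sign on all extensions of both survivors through stage $k+L$.

*Step 3. A balanced start.* For $d=1,2$, let
$$\mu^{(d)}=\sum_i[V_d(S_{i1}(k))-V_d(S_{i2}(k))].$$
Let $\mathcal A$ be the event that stage $k$ merges through strict comparisons of counts and that $|\mu^{(1)}|,|\mu^{(2)}|\le C\sqrt\rho$. For each fixed common parent, $\mu^{(d)}$ is a sum of $O(\rho)$ independent, bounded, mean-zero terms. Chebyshev's inequality and Lemma 1(iii) give $P(\mathcal A)\ge q/2$ for a suitable $C$.

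Define the scaled comparisons of stage $k+1$ by
$$D_j=\rho^{-1/2}[N(p_1(k),j)-N(p_2(k),j)],\qquad j=1,2.$$
Given $\mathcal F_k$, both have mean $\rho^{-1/2}\mu^{(1)}$. Lemma 1(i), applied on $\mathcal A$, shows that for each fixed $\zeta\in(0,1]$,
$$P(|D_1|\le\zeta,\ |D_2|\le\zeta)\ge c\zeta^2-o(1).\tag{9}$$

*Step 4. Inner consumers.* Let $Z=\rho^{-1/2}\sum_{\rm inner}\Delta_i$. On inner consumers, $\gamma_i=(1+o(1))/(\sigma\sqrt{2\pi t})$ uniformly. Their contribution to $E[u\sum\gamma_i\Delta_i]$ is therefore
$$\frac{\rho^{1/2}}{\sigma\sqrt{2\pi t}}\,(E[uZ]+o(1)).$$
We show that, uniformly over good histories,
$$E[uZ]\ge e^{-C\sqrt L}-o(1).\tag{10}$$

Take any sequence of problem sizes, stages and good histories with $K\to\infty$. For each extension $p$ of a survivor by $1,\dots,L+1$ attributes, put $W_p=\rho^{-1/2}N(p)$. Pass to a subsequence along which the covariance matrix of $((W_p),Z)$ converges and all differences of means of the $W_p$ converge in $[-\infty,\infty]$. By the central limit theorem, the centered vector has a normal limit. By Skorokhod's representation, we may take the convergence to be almost sure.

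By Lemma 1(i), the probability that one of the $2(L+1)$ comparisons actually made has scaled margin at most $\zeta$ is at most $CL\zeta+o(1)$. With probability at least $1-CL\zeta$, all margins therefore exceed $\zeta$ for infinitely many members of the sequence. Letting $\zeta\to0$, we see that the run defined by the limiting differences almost surely meets no equality. Hence $u$ converges almost surely. Since $EZ^2$ is bounded, $E[uZ]$ converges too, and it suffices to prove (10) in the limit.

Suppose $p$ extends survivor $a$, and let $T$ be the sum of one consumer's new increments along $p$. Then
$$\operatorname{Cov}(W_p,Z)=\rho^{-1}\sum_i\psi_p(S_{ia}),\qquad\psi_p(s)=E[\Delta\,1_{\{s+T>0\}}].$$
The function $\psi_p$ has bounded variation and vanishes outside $[-L-1,L+1]$. Since $E\Delta=0$ and $c_{i1k}c_{i2k}=0$,
$$\int\psi_p=E\Big[\Delta\int(1_{\{s+T>0\}}-1_{\{s>0\}})\,ds\Big]=E[\Delta T]=s_p\sigma^2.$$
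By (7), the limiting covariance is $s_p\lambda$, where $\lambda=\sigma/\sqrt{2\pi}$. Also by (7), the limiting variance $v$ of $Z$ lies in $[cL,CL]$.

Put $b=\lambda Z/v$, a centered normal variable with variance of order $1/L$. Normal regression writes the limiting scores as $W_p^\circ+s_pb$, with $W^\circ$ independent of $Z$. Thus $2b$ acts as a bonus. The decisions at stage $k$ do not involve $b$, so $D_j=D_j^\circ+2b$, where $D_j^\circ$ is a function of $W^\circ$.

If $\max_j|D_j^\circ|<2|b|$, stage $k+1$ merges and $u=\operatorname{sign}b$. By monotonicity and the symmetry of $Z$,
$$E[uZ]\ge E\big[|Z|;\ \max_j|D_j^\circ|<2|b|\big].$$
Take $\zeta=L^{-1/4}$. Then $P(|b|>\zeta)\le2e^{-c\sqrt L}$, so (9) gives $P(\max_j|D_j^\circ|\le3\zeta)\ge c\zeta^2$ for large $L$. Also $E[|Z|;|b|>2\zeta]\ge e^{-C\sqrt L}$. Independence now gives (10).

*Step 5. Outer consumers.* With random tie breaking, $u$ is independent of the outer consumers' $\Delta_i$, so they contribute zero to (8). Consider the original rule.

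Let $\mathcal P$ be the set of outer consumers with $S_{i1}>0$, and let $B=\sum_{\mathcal P}\Delta_i$. The outer consumers' data on attribute $k$ affect $u$ only through $B$, which is a bonus in the sum of positive elements. With all other data fixed, $u=H(B)$ for a non-decreasing $H$. The variable $B$ is symmetric, and the $\Delta_i$ are exchangeable. Hence
$$E\Big[u\sum_{\rm outer}\gamma_i\Delta_i\Big]=\bar\gamma\,E[BH(B)]=\tfrac12\bar\gamma\,E\big[|B|\,(H(|B|)-H(-|B|))\big]\ge0,\tag{11}$$
where $\bar\gamma$ is the average of $\gamma_i$ over $\mathcal P$.

Suppose now that $K\ge I$ and $K/3\le k\le2K/3$. We show that (11) is at least $cK^{-1/2}k^{1/4}$. By (7), at least $cI$ consumers have $S_{i1}\in[\sqrt K,2\sqrt K]$. Consequently $\bar\gamma\ge cK^{-1/2}$ and $P(B>\sqrt I)\ge c$.

Let $\mathcal E$ be the event that $\mathcal A$ and the following conditions hold.

(E1) $D_1=0\ne D_2$, and neither candidate for level 1 at stage $k+1$ has a zero element.

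(E2) For $a=1,2$, we have $|Q_a|\le C\sqrt\rho$, where
$$Q_a=\sum_i\big[V_1(S_{ia}(k)+c_{i1,k+1})-V_1(S_{i,3-a}(k)+c_{i2,k+1})\big].$$

(E3) The inner consumers contribute at most $\sqrt I$, in absolute value, to the difference between the sums of positive elements of the two candidates in (E1).

The event $\mathcal E$ is determined by inner consumers, and so is independent of $B$. We claim that $P(\mathcal E)\ge c\rho^{-1/2}$.

To treat (E1) and (E2), condition on $\mathcal F_k$, with $\mathcal A$ holding and stage $k$ regular. Each consumer's contribution to $\sqrt\rho D_1$ takes values either in $\{0,1\}$ or in $\{-1,0\}$. The total has mean $O(\sqrt\rho)$ and variance of order $\rho$. By (A5), $P(D_1=0)\ge c\rho^{-1/2}$.

Almost surely, $c_i(p)=0$ only if $p$ agrees with consumer $i$'s status quo. The two candidates share their first $k-1$ levels, so at most one consumer can give a zero element. With probability $\frac12$, that consumer's status-quo level at attribute $k+1$ is 2, which excludes a zero. Conditioning on this consumer's data changes the mean and variance by $O(1)$, so the lower bound persists.

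Given the status-quo levels of attribute $k+1$, the variables $D_1$ and $D_2$ depend on disjoint sets of consumers. By (R2) and the argument of Lemma 1, both unscaled differences have conditional variance at least $c\rho$ with overwhelming probability. Thus $P(D_1=D_2=0)\le C/\rho$, and (E1) has probability at least $c\rho^{-1/2}$.

The sum $Q_a$ has independent terms, mean $\pm\mu^{(2)}$ and variance $O(\rho)$. Divide the consumers into two groups, each contributing variance at least $c\rho$ to $\sqrt\rho D_1$. Given either group's data, $P(D_1=0)\le C\rho^{-1/2}$ by (A5). Splitting $Q_a-EQ_a$ between the groups gives
$$E[(Q_a-EQ_a)^2;D_1=0]\le C\rho^{1/2}.$$
By Markov's inequality, a sufficiently large constant in (E2) removes at most half of our lower bound for (E1).

For (E3), condition only on $\mathcal F_{k-1}$ and fix the common parent. The quantity concerned is a sum of at most $CL\rho=O(L\sqrt I)$ independent, mean-zero terms bounded by 1. It is at most $\sqrt I$ with overwhelming probability. This proves the claim.

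By independence, with probability at least $c\rho^{-1/2}$ both $\mathcal E$ and $B\operatorname{sign}D_2<-\sqrt I$ hold. At stage $k+1$, the level-2 survivor then has the sign of $D_2$. The tie-breaking rule gives the level-1 survivor the sign of $B$, so the two have different parents.

The expected advantage of the level-1 survivor at stage $k+2$ is one of the $Q_a$. By (E2) and Lemma 1(iii), that stage merges on this survivor with conditional probability at least $c$. In that event $H(B)=\operatorname{sign}B$. If $B$ is replaced by $-B$, both survivors of stage $k+1$ have the sign of $D_2$, so $H(-B)=-\operatorname{sign}B$. Hence (11) is at least
$$cK^{-1/2}\sqrt I\,\rho^{-1/2}=cK^{-1/2}k^{1/4}.$$

*Step 6. Summation.* If $\theta=0$ or $K<I$, then $R_k\le2\rho^{1/2}$, so Step 4 and the non-negativity of the outer contribution suffice. Otherwise we add the lower bound of Step 5. Averaging over histories gives, for $\delta K\le k\le(1-\delta)K$,
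$$EY_k(e_k)\ge t^{-1/2}R_k\big(e^{-C\sqrt L}\,1_{\{K/3\le k\le2K/3\}}-Ce^{-cL}-o(1)\big).$$
By (6), the remaining stages contribute at most $C\sqrt\delta\,G$ in absolute value. Therefore
$$g(\mathrm{DP})\ge G\big(ce^{-C\sqrt L}-Ce^{-cL}-C\sqrt\delta-o(1)\big).$$
Choose first $L$ large, then $\delta$ small, and then $K$ large. ∎

## 6. Conclusion

The lead of the dynamic-programming heuristic on small random problems does not persist. When $K$ is large and at most $I$, its gain is $O(K^{-1/4})$ times that of the shortest-path heuristic. When $K/I\to\infty$ within the range (1), it wins about half of the consumers, while the shortest-path heuristic wins nearly all of them. For dichotomous attributes, its gain under the original rule then comes mainly from tie breaking, which compares sums of utilities much as the shortest-path heuristic does.

These results are asymptotic and do not locate the number of attributes at which the ranking changes. The lower bound is proved only for $J=2$, because the monotonicity in Step 2 relies on there being two survivors. Matching lower bounds for more levels, behavior beyond the range (1), and part worths correlated across consumers remain to be studied.

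## Appendix. Probability estimates

The characteristic function of $\xi$ is
$$\chi(s)=\frac1J+\Big(1-\frac1J\Big)\Big(\frac{\sin(s/2)}{s/2}\Big)^2,$$
and it satisfies $|\chi(s)|\le\exp(-c\min\{s^2,1\})$. For large $I$, a bound of the same form holds for the variables $\eta_k$ of Section 3. For $|s|\le1$ this follows from their boundedness and variance, and for $|s|>1$ from $P(\eta_k\ne\xi_k)\to0$.

**(A1)** *Let $U$ be a sum of $n$ independent variables, each bounded by 1, with variance $\sigma^2+o(1)$ and the preceding bound on its characteristic function. For bounded, compactly supported, Riemann integrable $f$, as $n\to\infty$,*
$$\sqrt n\,Ef(U-x)=\sigma^{-1}\phi\!\left(\frac{x-EU}{\sigma\sqrt n}\right)\int f+o(1),$$
*uniformly in $x$. The error is also uniform over indicators of subintervals of $[-1,1]$.*

For smooth $f$, use Fourier inversion. Frequencies $|s|>1$ contribute $O(\sqrt n\,e^{-cn})$. On $|s|\le1$, substitute $s=y/\sqrt n$ and apply the central limit theorem with dominating function $Ce^{-cy^2}$. General $f$ follow by approximation from above and below. Uniformity over intervals follows by using a finite grid of endpoints.

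**(A2)** *For smooth, compactly supported $f$, with constants depending on $f$,*
$$\|f_t'\|_\infty\le\frac C{t+1},\qquad\sum_{m\in\mathbb Z}\ \sup_{|s-m|\le2}f_t'(s)^2\le\frac C{(t+1)^{3/2}}.$$

The first quantity is at most $C\int|s||\hat f|\chi^t$. The second is at most $C\int[(f_t')^2+(f_t'')^2]$, which is at most $C\int(s^2+s^4)|\hat f|^2\chi^{2t}$ by Plancherel's identity. The bound on $\chi$ gives both estimates.

**(A3)** *For $t\ge1$, $\sup_s|V_t(s)-\Phi(s/(\sigma\sqrt t))|\le C/t$.*

This is the Edgeworth expansion for a bounded variable with zero third moment and $\limsup_{|s|\to\infty}|\chi(s)|<1$ (Feller, 1971, Section XVI.4).

**(A4)** *Let independent centered vectors $Y_i\in\mathbb R^d$ have a sum with invertible covariance matrix $\Sigma$. On convex sets, the law of the sum differs from $N(0,\Sigma)$ by at most $Cd^{1/4}\sum_iE|\Sigma^{-1/2}Y_i|^3$* (Bentkus, 2005).

**(A5)** *If $D$ is a sum of independent Bernoulli variables with mean $\mu$ and variance $v>0$, then $|\sqrt v\,P(D=m)-\phi((m-\mu)/\sqrt v)|\le C/\sqrt v$ for every integer $m$* (see Pitman, 1997).
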